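# The cost of a bounded Dirac approximant in Abate–Whitt methods for inverse Laplace transforms

Claude

*Autonomous unpublished manuscript*

**Abstract.** An Abate–Whitt method for the inverse Laplace transform integrates the unknown function against an exponential sum $\rho$, its *Dirac approximant*. The error analysis of [Deniskin, Poloni 2025] extends from sums of exponentials to their uniform limits provided that $\|\rho\|_1$ stays bounded as the method becomes more accurate. We determine how many nodes this hypothesis costs.

Fix a compact set $\Omega$ containing a segment, and let $N_0$ be the least number of nodes that gives accuracy $\varepsilon$ on $\Omega$. We work in exact arithmetic and let $\varepsilon\to0$. With $(1+o(1))N_0$ nodes, $\|\rho\|_1$ always tends to infinity. With $(1+\delta)N_0$ nodes it can be kept bounded, and the best limiting bound is asymptotic to $\frac{8}{3\pi^2}\log\frac1\delta$ as $\delta\to0$. With $\kappa N_0$ nodes it can tend to $1$ if $\kappa>2$, and it cannot if $\kappa<2$. The same thresholds give order barriers for the rational approximation of bounded operator semigroups.

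## 1 Introduction

Let $\widehat f(s)=\int_0^\infty e^{-st}f(t)\,dt$. An *Abate–Whitt method* [1] with weights $w_j$ and distinct nodes $\beta_j$ approximates $f(t)$ by
$$f_N(t)=\sum_{j=1}^N\frac{w_j}{t}\,\widehat f\Big(\frac{\beta_j}{t}\Big).$$
Its *rational approximant* and its *Dirac approximant* are
$$R(z)=\sum_{j=1}^N\frac{w_j}{\beta_j-z},\qquad \rho(y)=\sum_{j=1}^N w_je^{-\beta_jy}.$$
Following Deniskin and Poloni [6], we call the method *$\varepsilon$-accurate on $\Omega$* if $|R(z)-e^z|\le\varepsilon$ on $\Omega$. Their TAME methods aim to reach this accuracy with as few nodes as possible.

If $f$ is bounded and the nodes lie in the open right half-plane, then $f_N(t)=\int_0^\infty f(ty)\rho(y)\,dy$. Thus $\|\rho\|_1$ is the Lebesgue constant of the method. Suppose that $f$ is uniformly within $\eta$ of $\sum_m c_me^{\alpha_mt}$, and that all $\alpha_mt$ lie in $\Omega$. Then [6, Theorem 3.11] gives
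$$|f(t)-f_N(t)|\le(1+\|\rho\|_1)\,\eta+\varepsilon\sum_m|c_m|.$$
To deduce convergence, one needs $\|\rho\|_1$ to stay bounded as $\varepsilon\to0$. In [6] this is stated as an expectation, based on the resemblance of $\rho$ to a Dirac mass.

We study this hypothesis under two restrictions.

- The set $\Omega$ is fixed and compact, and contains a nondegenerate segment. This covers the discs, rectangles and segments used to build TAME methods.
- The arithmetic is exact and $\varepsilon\to0$. We do not constrain the size of the weights.

Let $N_0(\varepsilon)$ be the least number of nodes of an $\varepsilon$-accurate method, and set
$$\Lambda(\varepsilon,\kappa)=\inf\{\|\rho\|_1:\ \text{the method is $\varepsilon$-accurate on $\Omega$ and } N\le\kappa N_0(\varepsilon)\}.$$
Our main result, Theorem 6.1, distinguishes three regimes.

- **Asymptotically minimal cost.** If $\kappa\to1$ as $\varepsilon\to0$, then $\Lambda\to\infty$. In particular, the hypothesis fails for best rational approximants.
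- **A small overhead.** For fixed $\kappa=1+\delta$, the upper and lower limits of $\Lambda$ are finite, and as $\delta\to0$ both equal
$$\frac{8}{3\pi^2}\log\frac1\delta+O\Big(\log\log\frac1\delta\Big).$$
- **Twice the cost.** We have $\Lambda\to1$ for $\kappa>2$, and $\liminf\Lambda>1$ for $\kappa<2$.

The last item concerns the Gibbs phenomenon. For real $\rho$, the values $f_N(t)$ with $0\le f\le1$ fill an interval of length $\|\rho\|_1$. So $2$ is the critical cost factor for removing worst-case overshoot in the limit.

Section 2 contains background and two preliminary estimates. We prove the lower bounds in Section 3 by studying the limiting distribution of the nodes. Sections 4 and 5 give the matching constructions, and Section 6 combines the results.

### 1.1 Notation

We write $\mathbb H$ for the open upper half-plane, $B(c,r)$ for a closed disc, and $\delta_0$ for the unit mass at $0$. We set $F^*(\zeta)=\overline{F(\bar\zeta)}$ and $\|F\|_{\infty,S}=\sup_S|F|$. The letter $C$ denotes absolute constants.

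The Poisson extension of $\varphi$ from $\mathbb R$ to $\mathbb H$ is $\mathcal P\varphi$, and $\mathcal P_\tau\varphi=\mathcal P\varphi(\cdot+i\tau)$. We put $D\varphi=-\partial_\tau\mathcal P_\tau\varphi|_{\tau=0}$. This operator is symmetric and has Fourier multiplier $|x|$. If $\varphi\ge0$, then $D\varphi\le0$ outside the support of $\varphi$.

## 2 Rational approximants and Dirac approximants

It is convenient to allow multiple poles.

**Definition 2.1.** Let $\mathcal R_N$ be the set of rational functions that vanish at infinity and have at most $N$ poles, counted with multiplicity. The Dirac approximant of $R\in\mathcal R_N$ is the exponential polynomial $\rho$ such that $R(z)=\int_0^\infty\rho(y)e^{zy}dy$ when $\operatorname{Re}z$ is sufficiently negative. We set $\rho=0$ on $(-\infty,0)$.

The norm $\|\rho\|_1$ is finite exactly when all poles lie in $\operatorname{Re}z>0$. In this case, multiple poles can be split with an arbitrarily small change of $\rho$ in $L^1$, and of $R$ on a pole-free compact set. The splitting can preserve real coefficients. So multiple poles do not affect $\Lambda$ when the error is strictly below $\varepsilon$.

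Two extreme cases are well studied. The CME method [13] has $\rho\ge0$ and $\|\rho\|_1=1$. But a nonnegative $\rho$ cannot match the first three moments of a Dirac mass, which is the order barrier of Bolley and Crouzeix [2]. Zakian's method [16] uses the subdiagonal Padé approximant, with the maximal contact $R(z)-e^z=O(z^{2N})$.

In semigroup theory, $\|\rho\|_1$ is the Hille–Phillips norm of $R$. Brenner and Thomée [4] estimated it for the scaled powers of a fixed rational function, whose order of contact does not grow. For subdiagonal Padé approximants, Egert and Rozendaal [8] proved convergence for bounded semigroups on Banach spaces, on the domains of powers $\alpha>1/2$ of the negative generator. Gomilko and Tomilov [10] reached every $\alpha>0$ on Hilbert spaces. We know of no earlier result that determines the least possible norm when the order of contact is a given multiple of the degree.

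Our results also have classical models: Faber's divergence theorem for interpolation, and the de la Vallée Poussin means. For relative excess degree $\delta$, these means have norm $\frac4{\pi^2}\log\frac1\delta+O(1)$. Our leading constant is two thirds of theirs.

For $\gamma\in L^2(\mathbb R)\cap L^\infty(\mathbb R)$, write $\gamma(\omega)=\int\check\gamma(x)e^{i\omega x}dx$. Let $\Gamma_\gamma$ be the Hankel operator on $L^2(0,\infty)$ with kernel $\check\gamma(x+x')$. Its norm is at most $\|\gamma\|_\infty$. If $\gamma$ is rational, its rank is at most the number of poles of $\gamma$ in the lower half-plane. The following estimate is known from control theory [3, 9].

**Lemma 2.2.** If $R\in\mathcal R_N$ has all its poles in $\operatorname{Re}z>0$, then $\|\rho\|_1\le2N\|R\|_{\infty,i\mathbb R}$.

*Proof.* The singular value decomposition of the Hankel operator gives $\rho(x+x')=\sum_{j\le N}s_ju_j(x)v_j(x')$. Here $u_j,v_j$ are continuous unit vectors and $s_j\le\|R\|_{\infty,i\mathbb R}$. Set $x'=x$ and integrate absolute values. ∎

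**Lemma 2.3.** Let $n=n(\varepsilon)$ be the least positive integer with $n^{-2n}\le\varepsilon$. If $R=P/Q\in\mathcal R_N$, in lowest terms, is $\varepsilon$-accurate on $\Omega$ and $N=O(n)$, then
$$\|P-Qe^z\|_{\infty,B(0,2)}\le n^{-(2-o(1))n}\,\|Q\|_{\infty,B(0,1)}.\tag{1}$$
Moreover, $N_0(\varepsilon)\sim n$ as $\varepsilon\to0$.

*Proof.* Note that $\varepsilon=n^{-(2-o(1))n}$. Normalize $\|Q\|_{\infty,B(0,1)}=1$, so that $|Q|\le e^{O(n)}$ on bounded sets. Let $T$ be the Taylor polynomial of $e^z$ of degree $3n$. Its error on bounded sets is at most $n^{-(3-o(1))n}$.

The polynomial $P-QT$ has degree $O(n)$, and its modulus is at most $n^{-(2-o(1))n}$ on a segment. By the Bernstein–Walsh inequality, passing to $B(0,2)$ costs a factor $e^{O(n)}$. This proves (1).

Let $\partial=d/dz$. Since $\deg P<N$, we have $\partial^N(P-Qe^z)=-e^z(1+\partial)^NQ$. On polynomials of degree at most $N$,
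$$(1+\partial)^{-N}=\sum_{k=0}^N(-1)^k\binom{N+k-1}{k}\partial^k .$$
By Bernstein's inequality, this operator has norm at most $4^NN^N$ for the supremum norm on $B(0,1)$. Cauchy's estimate and (1) give $1\le e\,4^NN^{2N}n^{-(2-o(1))n}$. Hence $N\ge(1-o(1))n$.

Conversely, the $(N-1,N)$ Padé approximant has error $N^{-(2-o(1))N}$ on compact sets. Therefore $N_0\le(1+o(1))n$. ∎

## 3 Lower bounds

**Theorem 3.1.** Let $0<\delta<1$ and $K\ge1$. For infinitely many $n$, let $R_n=P_n/Q_n\in\mathcal R_N$ be in lowest terms, with $N\le(1+\delta+o(1))n$ and $\|\rho_n\|_1\le K$. Suppose that
$$\|P_n-Q_ne^z\|_{\infty,B(0,1)}\le n^{-(2-o(1))n}\,\|Q_n\|_{\infty,B(0,n)}.\tag{2}$$
Then
$$K+\frac4{\pi^2}\log K\ \ge\ \frac8{3\pi^2}\log\frac1\delta-C,\qquad\text{and}\qquad\liminf_{n\to\infty}\|\rho_n\|_1>1.$$

We magnify $\rho_n$ around $y=1$ and take a limit. We then show that, for small $\delta$, the Fourier transform of the limit is close to the indicator function of $[-2,2]$.

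### 3.1 Passing to the limit

We first choose a subsequence along which $\|\rho_n\|_1$ tends to its lower limit. We take further subsequences without comment and omit most indices $n$.

Write $r(\zeta)=R_n(in\zeta)=p(\zeta)/q(\zeta)$, with $\|q\|_{\infty,B(0,1)}=1$. The zeros of $q$ are $\bar a_j$, where $a_j\in\mathbb H$. Put
$$B=\frac{q^*}{q},\qquad F=p-qe^{in\zeta},$$
$$E=\frac Fq=r-e^{in\zeta},\qquad \widetilde E=\frac{e^{in\zeta}F^*}{q}=e^{in\zeta}\frac{p^*}{q}-B.$$
Thus $B$ is the Blaschke product with zeros $a_j$. By the maximum principle, $|p/q|\le K$ and $|p^*/q|\le K$ in $\mathbb H$. So $E$ and $\widetilde E$ are bounded by $K+1$ there. On $\mathbb R$ we have $\widetilde E=e^{in\omega}B\overline E$.

*The kernel.* The measures $n^{-1}\rho_n(1+x/n)\,dx$ converge weak\* to a measure $\mu$ with $\|\mu\|\le\liminf\|\rho_n\|_1$. Let $g(\omega)=\int e^{i\omega x}d\mu(x)$. Then $r(\omega)e^{-in\omega}\to g$ weak\* in $L^\infty(\mathbb R)$.

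*The nodes.* The measures $n^{-1}\sum_j\delta_{a_j}$ converge to a measure $\nu$ when tested against $C_0(\overline{\mathbb H})$. Define
$$\theta_0(\omega)=\int_{\mathbb H}\frac{2\operatorname{Im}a}{|\omega-a|^2}\,d\nu(a),\qquad\theta=\theta_0\,d\omega+2\pi\,\nu|_{\mathbb R},\qquad b=(1-\theta_0)_+.$$
For a test function $\varphi$, we have $\int\varphi\,(\arg B)'=2\pi\sum_j\mathcal P\varphi(a_j)$. Hence $n^{-1}(\arg B)'\to\theta$ vaguely, and $\theta(\mathbb R)\le2\pi(1+\delta)$.

*The error.* The subharmonic functions $n^{-1}\log|q|$ and $n^{-1}\log|F|$ are locally uniformly bounded above, since $|q|\le\max(1,|\zeta|)^N$ and $|p|\le K\max(|q|,|q^*|)$.

Neither has a subsequence tending locally uniformly to $-\infty$. For $q$ this follows from the normalization. For $F$, fix a large $X$. At some point of $B(-iX,1)$ we have $|q|\ge(X+1)^{-N}$, and at that point
$$|F|\ge e^{n(X-1)}(X+1)^{-N}-K(X+1)^N\ge1$$
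for large $n$. By compactness of subharmonic functions [12, Theorem 4.1.9], both sequences converge in $L^1_{\rm loc}(\mathbb C)$ to subharmonic functions.

They also converge in $L^1_{\rm loc}(\mathbb R)$. Indeed, on a large disc each is the logarithmic potential of a weakly convergent sequence of measures, plus a convergent sequence of harmonic functions. The map $a\mapsto\log|\cdot-a|$ is continuous into $L^1_{\rm loc}(\mathbb R)$, so the potentials converge there. Consequently
$$0\le h_n:=-\frac1n\log\frac{|E|}{K+1}\ \longrightarrow\ h\quad\text{in }L^1_{\rm loc}(\mathbb R).$$

Finally, (2) gives $n^{-1}\log|F|\le-(2-o(1))\log n$ on $B(0,1/n)$. By the three circles theorem, the limit of $n^{-1}\log|F|$ is at most $2\log|\zeta|+O(1)$ on the unit disc. Its Riesz measure therefore has mass at least $2$ at the origin. It follows that
$$\text{every neighbourhood of $0$ contains at least $(2-o(1))n$ zeros of $F$.}\tag{3}$$

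### 3.2 Constraints on the limit

The first constraint says that $g$ can be nonzero only at a cost in nodes.

**Lemma 3.2.** We have
$$\int|g|\,b\ \le\ K\Big(2\pi(1+\delta)-\int\theta_0\Big).\tag{4}$$
Moreover, $g\in L^1(\mathbb R)$, the support of $h$ is compact, and $g=1$ on that support.

*Proof.* Fix $\tau>0$ with $\nu(\{\operatorname{Im}a=\tau\})=0$. Define $\theta_\tau$ like $\theta_0$, integrating only over $\operatorname{Im}a>\tau$. Let $B_\tau$ be the factor of $B$ with zeros in that region, and write $B_\tau=e^{in(\omega-S_n(\omega))}$ on $\mathbb R$. Then $S_n'\to1-\theta_\tau$ locally uniformly, and each derivative of $S_n'$ is bounded uniformly in $n$.

The function $\gamma=r/B_\tau$ is bounded by $K$ on $\mathbb R$. The number $M$ of its poles in the lower half-plane satisfies
$$2\pi\limsup M/n\le2\pi(1+\delta)-\int\theta_\tau .$$
Let $\varphi$ be smooth and compactly supported in $\{\theta_\tau<1\}$, and put $\psi=\varphi e^{inS_n}$. The trace norm of $\Gamma_\gamma$ is at most $MK$, so
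$$\Big|\int_0^\infty x\,\check\gamma(x)\overline{\check\psi(x)}\,dx\Big|=|\operatorname{tr}\Gamma_\psi^*\Gamma_\gamma|\le MK\|\varphi\|_\infty.$$

We can extend this integral to $\mathbb R$ with error $o(1)$. Indeed, $S_n'$ has a positive lower bound on the support of $\varphi$ for large $n$. Integration by parts shows that $\check\psi(x)$ and $\check\psi'(x)$ are $O((n+|x|)^{-3})$ for $x\le0$. So $x\check\psi(x)\mathbf 1_{x<0}$ and its derivative tend to zero in $L^2$. Its Fourier transform then tends to zero in $L^1$, while $\gamma$ is bounded.

By Plancherel's formula, the integral over $\mathbb R$ equals
$$\frac1{2\pi}\int\gamma\,\overline{(-i\psi')}=\frac n{2\pi}\Big(\int g\,(1-\theta_\tau)\,\bar\varphi+o(1)\Big).$$
Taking the supremum over $\|\varphi\|_\infty\le1$ gives $\int|g|(1-\theta_\tau)_+\le K(2\pi(1+\delta)-\int\theta_\tau)$. Letting $\tau\downarrow0$ proves (4).

Since $1\le b+\theta_0$, we obtain $g\in L^1$. As $g$ is uniformly continuous, it tends to zero at infinity. On $\{h>0\}$ we have $E\to0$ locally in measure, so $g=1$ almost everywhere on this set. By continuity, $g=1$ on the support of $h$, which is therefore compact. ∎

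**Lemma 3.3.** Let $k=\lim_{\tau\downarrow0}\tau^{-1}\mathcal P_\tau h$, a monotone limit with values in $[0,\infty]$. Then
$$\theta_0\ge\min(1,k)\quad\text{almost everywhere},\tag{5}$$
$$2Dh+\theta+1\ge4\pi\delta_0\quad\text{as distributions}.\tag{6}$$

*Proof.* Let $\varphi\ge0$ be a test function, and let $G(\zeta,a)=\log|(\zeta-\bar a)/(\zeta-a)|$. Direct integration gives
$$\int\varphi(\omega)\,G(\omega+i\tau,a)\,d\omega=\pi\int_{|\tau-\operatorname{Im}a|}^{\tau+\operatorname{Im}a}\mathcal P\varphi(\operatorname{Re}a+i\sigma)\,d\sigma.\tag{7}$$
As a function of $a$, this belongs to $C_0(\overline{\mathbb H})$, vanishes on $\mathbb R$, and is at most $2\pi\tau\|\varphi\|_\infty$. After division by $\tau$, it tends to $2\pi\mathcal P\varphi(a)$ for $a\in\mathbb H$.

On the line $\operatorname{Im}\zeta=\tau$,
$$|B|\le Ke^{-n\tau}+|\widetilde E|\le(2K+1)\exp\big(-n\min(\tau,\mathcal P_\tau h_n)\big).$$
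Also $-\log|B|=\sum_jG(\cdot,a_j)$ and $\liminf\mathcal P_\tau h_n\ge\mathcal P_\tau h$. Take logarithms, integrate against $\varphi$, and divide by $n\tau$. Letting $n\to\infty$ and then $\tau\downarrow0$ gives $\int\varphi\theta_0\ge\int\varphi\min(1,k)$. This proves (5).

For (6), put $W=E\widetilde E$. This function is bounded in $\mathbb H$ and holomorphic across $\mathbb R$, where it equals $e^{in\omega}B|E|^2$. Each nonreal zero of $F$ gives a zero of $W$ in $\mathbb H$, after reflection if necessary. Each real zero of $F$ gives a zero of $W$ with twice the multiplicity. The Poisson–Jensen inequality reads
$$\log|W(\zeta)|\le\mathcal P[\log|W|](\zeta)-\sum_{a\in\mathbb H,\ W(a)=0}G(\zeta,a).$$

Integrate it against $\varphi$ on $\operatorname{Im}\zeta=\tau$, subtract $\int_{\mathbb R}\varphi\log|W|$, divide by $\tau$, and let $\tau\downarrow0$. On the left, each real linear factor $\zeta-a$ of $W$ contributes $\pi\varphi(a)$. By the Cauchy–Riemann equations, the rest contributes $-\int\varphi\,(n+(\arg B)')$. On the right, the Poisson term contributes $2n\int h_nD\varphi$. Using (7) and Fatou's lemma for the sum, we get
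$$2\int h_nD\varphi+\int\varphi\Big(1+\frac{(\arg B)'}n\Big)\ge\frac{2\pi}n\sum_{F(a)=0}\mathcal P\varphi(\operatorname{Re}a+i|\operatorname{Im}a|).$$
By (3), the right side is at least $4\pi\varphi(0)-o(1)$. Since $h_nD\varphi\le0$ outside the support of $\varphi$, we have $\limsup\int h_nD\varphi\le\int hD\varphi$. This proves (6). ∎

### 3.3 Comparison with an explicit profile

Define
$$s(\omega)=(1-4/\omega^2)_+^{1/2},\qquad h_0(\omega)=\int_{|\omega|}^\infty(4/x^2-1)_+^{1/2}\,dx.$$
Then $sh_0=0$, and
$$Dh_0=2\pi\delta_0-1+s,\qquad\int(1-s)=2\pi.\tag{8}$$
To check (8), consider $\sqrt{\zeta^2-4}/\zeta-1$, which is holomorphic in $\mathbb H$ and $O(\zeta^{-2})$ at infinity. Its boundary distribution has imaginary part $-h_0'$. So its real part, $2\pi\delta_0-1+s$, equals $Dh_0$, which has total mass zero.

The next lemma uses the $L^1$ contraction argument familiar from semilinear elliptic equations [5].

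**Lemma 3.4.** We have $\|b-s\|_1\le2\pi\delta$. Moreover, $D(h-h_0)$ is a measure of total variation at most $4\pi\delta$.

*Proof.* By (6), $Dh$ is a measure. Since $h$ is integrable and compactly supported, this measure is finite and has total mass zero. Put
$$m=Dh-2\pi\delta_0+\theta,\qquad\lambda=Dh-2\pi\delta_0+1-b.$$
Then $m(\mathbb R)\le2\pi\delta$. The definition of $b$ gives $m\ge\lambda$, and (6) gives $m\ge-\lambda-b$.

We claim that $|\lambda|\le m$. The two inequalities just stated prove this for the singular parts, and for the densities on $\{b=0\}$. At almost every point of $\{b>0\}$, (5) gives $k\le\theta_0<1$, and hence $h=0$. By Fatou's theorem, $-\partial_\tau\mathcal P_\tau h=\mathcal P_\tau Dh$ tends almost everywhere to the density of $Dh$. That density is therefore $-k$ on $\{b>0\}$. So $\lambda$ has density $\theta_0-k\ge0$ there, and the claim follows from $m\ge\lambda$. In particular, $\|\lambda\|\le2\pi\delta$.

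Let $v=h-h_0$. Then $b-s\in L^1$ and
$$Dv=\lambda+(b-s),\qquad(b-s)v=-bh_0-sh\le0\quad\text{a.e.}$$
Set $\sigma=-\operatorname{sign}(b-s)$ where $b\ne s$, and $\sigma=\operatorname{sign}v$ elsewhere. Then $\sigma v=|v|$. Since $\mathcal P_\tau$ is a contraction on $L^1$,
$$0\le\int\sigma\,\frac{v-\mathcal P_\tau v}{\tau}=\frac1\tau\int_0^\tau\!\!\int\sigma\,\mathcal P_tDv\;d\omega\,dt\le\|\lambda\|-\|b-s\|_1+o(1)$$
as $\tau\downarrow0$. Both assertions follow. ∎

*Proof of Theorem 3.1.* By Lemma 3.4 and (8), $\int\theta_0\ge\int(1-b)\ge2\pi(1-\delta)$. Hence (4) gives $\int|g|b\le4\pi K\delta$, and so $\int|g|s\le6\pi K\delta$. For $|\omega|\ge2+\delta^{2/3}$ we have $s\ge\delta^{1/3}/2$. Together with $|g|\le K$, this gives
$$\int_{|\omega|>2}|g|\le CK\delta^{2/3}.$$

Next, let $U=\{\omega\in(-2,2):g(\omega)\ne1\}$. On this open set $h=0$. So, except at the origin,
$$|(h-h_0)'|=|h_0'|\ge(2-|\omega|)^{1/2}\quad\text{on }U.$$
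Up to sign, $(h-h_0)'$ is the Hilbert transform of $D(h-h_0)$. Apply the weak type $(1,1)$ inequality to mollifications and use Lemma 3.4. The part of $U$ where $2-|\omega|>\delta^{2/3}$ then has measure at most $C\delta/\delta^{1/3}$. Hence $|U|\le C\delta^{2/3}$, and
$$\|g-\mathbf 1_{[-2,2]}\|_1\le CK\delta^{2/3}.$$

By Fourier inversion, $\mu$ has a density that is uniformly within $CK\delta^{2/3}$ of $\sin(2x)/(\pi x)$. Integrating over $|x|\le1/(K\delta^{2/3})$ yields
$$K\ge\|\mu\|\ge\frac4{\pi^2}\log\frac1{K\delta^{2/3}}-C.$$
This is the first assertion.

For the second, note that $h$ is not identically zero. Otherwise (6) would give $\theta(\{0\})\ge4\pi$, whereas $\theta(\mathbb R)\le2\pi(1+\delta)<4\pi$. Thus $g=1$ on a set of positive measure.

Suppose that $\|\mu\|\le1$. Then $e^{i\omega x}\mu=|\mu|$ for every $\omega$ in that set. The set has two incommensurable differences, so $\mu=\delta_0$. This contradicts $g\in L^1$. Therefore $\liminf\|\rho_n\|_1\ge\|\mu\|>1$. ∎

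## 4 Bounded Dirac approximants with few extra nodes

The lower bound suggests that a frequency cutoff of relative width $u$ should cost about $u^{3/2}n$ extra nodes. We now construct such a cutoff.

**Theorem 4.1.** Let $0<u\le1/10$. There is a Schwartz function $\Phi$ with
$$\int\Phi=1,\qquad\|\Phi\|_1\le\frac4{\pi^2}\log\frac1u+C,$$
and for large $n$ there is $R_n\in\mathcal R_N$ with real coefficients and $N\le(1+Cu^{3/2})n$, such that:

1. $\|\rho_n-n\Phi(n(\cdot-1))\|_1\to0$;
2. $R_n(z)-e^z=O(z^{2n})$ at $0$;
3. $|R_n(z)-e^z|\le n^{-(2-o(1))n}$ uniformly on bounded subsets of $\operatorname{Re}z\le0$.

In this section $z=2ix$ and $k\in\{n-1,n\}$. Constants implied by $O(\cdot)$ may depend on $u$.

### 4.1 Riccati–Bessel functions

Let $\psi_k=xj_k(x)$, $\xi_k=xh_k^{(1)}(x)$ and $\eta_k=\xi_k^*$, so that $2\psi_k=\xi_k+\eta_k$. We use the following classical facts [14, Chapter 10].

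- **(B1)** Each family satisfies $y_k''=(k(k+1)x^{-2}-1)y_k$ and $y_{n-1}=y_n'+ny_n/x$. Also $\xi_k'\eta_k-\xi_k\eta_k'=2i$ and $\psi_n\xi_{n-1}-\psi_{n-1}\xi_n=i$.
- **(B2)** The function $i^{k+1}e^{-ix}\xi_k$ is a polynomial of degree $k$ in $1/x$ with constant term $1$. It has no zeros in $\overline{\mathbb H}$.
- **(B3)** $\xi_k\eta_k=\sum_{j=0}^k\binom{2j}{j}4^{-j}\frac{(k+j)!}{(k-j)!}\,x^{-2j}$.
- **(B4)** The function $\psi_k$ is entire, and $|\psi_k(x)|\le|x|^{k+1}e^{|\operatorname{Im}x|}/(2k+1)!!$. On $\mathbb R$, $j_k$ and all its derivatives are bounded by $1$. By Kapteyn's inequality, $\psi_k$ is exponentially small in $n$ on $[-(1-u)n,(1-u)n]$.

By (B3), $|\xi_{n-1}|\le|\xi_n|$ on $\mathbb R$. The maximum principle and the last identity of (B1) give
$$|\xi_{n-1}/\xi_n|\le1,\qquad|1/\xi_n|\le|\psi_n|+|\psi_{n-1}|\qquad\text{on }\overline{\mathbb H}.\tag{9}$$

Since $(k+j)!/(k-j)!\le(k+\frac12)^{2j}$, (B3) also gives
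$$(\xi_k\eta_k)(n\zeta)\to(1-\zeta^{-2})^{-1/2}\quad\text{uniformly for }|\zeta|\ge1+u/2.\tag{10}$$
Along vertical lines $x+i\tau$, (B1) gives $\partial_\tau\log|\xi_k/\eta_k|=-2\operatorname{Re}(1/(\xi_k\eta_k))$. Moreover, $|\xi_k/\eta_k|=1$ on $\mathbb R$. Hence, for some $c=c(u)>0$,
$$\xi_k(x+i\tau)=O(e^{-c\tau})\qquad(x\in\mathbb R,\ |x|\ge(1+u)n,\ \tau\ge0).\tag{11}$$

### 4.2 Rational approximation of the cutoff

Fix an even smooth function $\phi\ge0$ with integral $1$, supported in $[-\frac12,\frac12]$, and satisfying the Gevrey bounds $|\phi^{(j)}|\le C^{j+1}j!^2$. Let $\chi$ be the convolution of $u^{-1}\phi(\cdot/u)$ with the indicator of $[-1-\frac32u,1+\frac32u]$. Then $\chi=1$ on $[-1-u,1+u]$, and $\chi=0$ outside $[-1-2u,1+2u]$.

Define $\Phi$ by $\chi(t)=\int\Phi(y)e^{2ity}dy$. Explicitly,
$$\Phi(y)=\frac{\sin((2+3u)y)}{\pi y}\int\phi(t)e^{-2iuyt}dt,$$
which gives the norm bound in Theorem 4.1. For real $x$, put
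$$U(x)=1-\chi(x/n),\qquad f_k=\xi_k\big(\psi_n-\tfrac12U\xi_n\big).$$
For large $|x|$ we have $f_k=\xi_k\eta_n/2$. So $f_n(\infty)=1/2$ and $f_{n-1}(\infty)=i/2$.

**Lemma 4.2.** For large $n$, there are rational functions $g_k$ with poles only at $\pm n-iun$ and $-in$, of multiplicities at most $Cu^{3/2}n$, such that
$$\|g_k-f_k\|_{\infty,\mathbb R}=O(n^{-3}),\qquad g_k(\infty)=f_k(\infty),\qquad\|g_k\|_{\infty,\mathbb H}\le n^{O(1)},$$
and $g_k(-x)=(-1)^{n-k}g_k^*(x)$.

*Proof.* We first show that $f_k$ is close to a function in $H^\infty(\mathbb H)$ with the same real part. We then approximate that real part.

*Step 1.* The product $\xi_k\psi_n$ is entire and bounded in $\mathbb H$. Extend the other term of $f_k$ to $\mathbb H$ by
$$V(x+i\tau)=\tfrac12(\xi_k\xi_n)(x+i\tau)\sum_{j=0}^3U^{(j)}(x)\frac{(i\tau)^j}{j!}.$$
By (11), $V$ is bounded. Its derivative $\bar\partial V$ is supported in $|x|\le2n$ and is $O(n^{-4}\tau^3e^{-2c\tau})$.

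Let $T$ be the Cauchy transform of $\mathbf 1_{\mathbb H}\bar\partial V$. It is continuous and $O(n^{-3})$ on $\mathbb C$, and holomorphic in the lower half-plane. Also, $V-T$ is holomorphic in $\mathbb H$. Therefore
$$f_k^+=\xi_k\psi_n-V+T-T^*\in H^\infty(\mathbb H).$$
On $\mathbb R$ we have $\operatorname{Re}f_k^+=\operatorname{Re}f_k$ and $f_k^+-f_k=O(n^{-3})$.

*Step 2.* On $\mathbb R$, $\operatorname{Re}(\xi_k\xi_n)=2\psi_k\psi_n-\operatorname{Re}(\xi_k\eta_n)$. Thus
$$\operatorname{Re}f_k=\chi(x/n)\,\psi_k\psi_n+\tfrac12U\operatorname{Re}(\xi_k\eta_n).$$
Write $\chi=\chi_0+\chi_++\chi_-$ with real Gevrey cutoffs, where $\chi_0$ is supported in $[-1+u,1-u]$ and $\chi_\pm$ in $|t\mp1|\le2u$. This splits $\operatorname{Re}f_k$ into four real pieces.

For each piece we choose $a\in\mathbb H$ and expand it in a Fourier series $\sum c_lZ^l$, where $Z=(x-a)/(x-\bar a)=e^{i\vartheta}$. The piece is the real part of $c_0+2\sum_{l\ge1}c_lZ^l$. We show that $\sum_{l>M}|c_l|=O(n^{-3})$ for some $M\le Cu^{3/2}n$.

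- *The piece containing $U$.* Take $a=in$. By (B1), $\operatorname{Re}(\xi_k\eta_n)$ equals $\xi_n\eta_n$ or $\frac12(\xi_n\eta_n)'+n\xi_n\eta_n/x$. By (10), every $\vartheta$-derivative of the piece is bounded uniformly in $n$. So $M=\lceil\sqrt n\rceil$ suffices.

- *The piece containing $\chi_0$.* Again take $a=in$. By (B4), the piece is exponentially small, and its second $\vartheta$-derivative is $n^{O(1)}$. Hence $\sum|c_l|$ is exponentially small.

- *The pieces containing $\chi_\pm$.* By symmetry it is enough to treat $\chi_+$. Take $a=n+iun$, so that $x=n-un\cot(\vartheta/2)$. In the disc $|x-n|\le3un$, the coefficient of the differential equation in (B1) has modulus at most $Cu$. Gronwall's inequality on vertical segments gives $\psi_k=O(ne^{C\sqrt u\,|\operatorname{Im}x|})$ there.

  Consequently, if $\vartheta$ is within a small complex distance $t$ of the support of the piece, then
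  $$\psi_k\psi_n=O(n^2e^{M_0t}),\qquad M_0=Cu^{3/2}n.$$
  Let $J=\lceil\log^2n\rceil$. For $1\le j\le J$, Cauchy's estimate with radius $j/M_0$ bounds the $j$th derivative of $\psi_k\psi_n$ by $O(n^2(eM_0)^j)$. The cutoff is a Gevrey function of $\vartheta$ independent of $n$. So Leibniz's rule bounds the $J$th derivative of the piece by
  $$O\big(n^2(eM_0+O(J^2))^J\big)=O\big(n^2(3M_0)^J\big).$$
  Hence $\sum_{l>6M_0}|c_l|=O(n^32^{-J})=O(n^{-3})$.

*Step 3.* The sum of the four analytic series lies in $H^\infty(\mathbb H)$ and has the same real part as $f_k^+$. So the two differ by a constant. Truncate the series and choose the additive constant to match $f_k$ at infinity. This gives $g_k$ with error $O(n^{-3})$.

There are $O(n)$ coefficients, each of size $O(n^2)$, so $g_k$ is polynomially bounded in $\mathbb H$. Finally, $f_k$ has the stated symmetry on $\mathbb R$. We impose it on $g_k$ by averaging, which preserves the other properties. ∎

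### 4.3 The construction

We combine two consecutive Padé approximants with rational coefficients. This way of parametrizing high-order approximations of the exponential is classical; see Hairer [11]. Lemma 4.2 supplies the coefficients.

*Proof of Theorem 4.1.* Put
$$X=(1+ig_{n-1})\psi_n-ig_n\psi_{n-1},\qquad Y=(1+ig_{n-1})\xi_n-ig_n\xi_{n-1},$$
and define
$$R_n(2ix)=e^{2ix}\Big(1-\frac{2X}Y\Big)=-e^{2ix}\,\frac{(1+ig_{n-1})\eta_n-ig_n\eta_{n-1}}{Y}.$$
By (B2), this is a rational function of degree at most $(1+Cu^{3/2})n$. The values $g_k(\infty)$ give $R_n(\infty)=0$. The symmetry of the $g_k$, together with $\xi_k(-x)=(-1)^{k+1}\eta_k(x)$, shows that $R_n$ has real coefficients.

If $g_k$ is replaced by $f_k$, then (B1) gives $Y=\xi_n$ and $X=U\xi_n/2$. Since $|\psi_k|\le|\xi_k|\le|\xi_n|$ on $\mathbb R$, it follows that, uniformly on $\mathbb R$,
$$Y/\xi_n=1+O(n^{-3}),\qquad R_n(2ix)=e^{2ix}\chi(x/n)+O(n^{-3}).\tag{12}$$
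By (9), $Y/\xi_n$ is bounded and holomorphic in $\mathbb H$. So the first estimate holds on $\overline{\mathbb H}$, and $R_n$ has no poles in $\operatorname{Re}z\le0$. Using (9) again,
$$|R_n(2ix)-e^{2ix}|\le n^{O(1)}\big(|\psi_n|+|\psi_{n-1}|\big)^2\qquad(x\in\overline{\mathbb H}).$$
Properties 2 and 3 now follow from (B4).

For property 1, expand $e^{2ix}\chi(x/n)=\sum c_lZ^l$ with $Z=(x-in)/(x+in)$. Integration by parts gives $c_l=O((n/|l|)^j)$ for each fixed $j$. By Lemma 2.2, $Z^l$ is the transform of a measure of total variation at most $1+4|l|$. This measure is $\delta_0$ plus a density on $y>0$ if $l>0$, and $\delta_0$ plus a density on $y<0$ if $l<0$.

The terms with $|l|>n^2$ contribute $O(n^{-3})$ in total variation. So does the part of $n\Phi(n(y-1))$ on $y\le0$. Restricting to $y>0$, we find that the Dirac approximant of
$$L(2ix)=\sum_{l=1}^{n^2}c_l(Z^l-1)$$
is within $O(n^{-3})$ of $n\Phi(n(\cdot-1))$ in $L^1(\mathbb R)$.

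By (12), $R_n-L=O(n^{-3})$ on the imaginary axis. This difference has $O(n^2)$ poles, so Lemma 2.2 bounds the $L^1$ norm of its Dirac approximant by $O(1/n)$. Property 1 follows. ∎

## 5 Dirac approximants of norm close to one

To bring the norm close to $1$, we start from a windowed version of the Fourier series method of Dubner and Abate [7]. We then raise its order of contact by an exponentially small correction.

**Theorem 5.1.** Let $\eta,\delta>0$. For large $p$ there is $R_p\in\mathcal R_N$ with real coefficients and $N\le(1+\delta)p$, such that:

1. $\limsup\|\rho_p\|_1\le1+\eta$;
2. $R_p(z)-e^z=O(z^p)$ at $0$;
3. $|R_p(z)-e^z|\le p^{-(1-o(1))p}$ uniformly on compact sets.

*Proof.* *The window.* Let $\chi=\frac1{2\ell}\mathbf 1_{[-\ell,\ell]}*\mathbf 1_{[-\ell-1,\ell+1]}$. This function takes values in $[0,1]$, equals $1$ on $[-1,1]$, and is supported in $[-L,L]$, where $L=2\ell+1$. As in [15, Section 2.6], the Cauchy–Schwarz inequality gives $\|\check\chi\|_1\le\sqrt{1+1/\ell}$. Choose $\ell$ so that this is at most $1+\eta$.

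Put $m=\lfloor\delta p/(L+2)\rfloor$ and $\phi(t)=m\check\chi(mt)e^{-mt^2}$. Then $\|\phi\|_1\le1+\eta$, and
$$G(z):=\int\phi(t)e^{zt}dt=\frac1{\sqrt{4\pi m}}\int\chi(\omega/m)\,e^{(z+i\omega)^2/(4m)}d\omega.\tag{13}$$
With $\chi$ replaced by $1$, the right side equals $1$. Estimating the integral over $|\omega|\ge m$ gives $G(z)=1+O(e^{-7m/32})$ for $|z|\le m/16$.

*The first approximation.* Set $\beta_j=m/4+i\pi j$ and $w_j=\frac12G(\beta_j)e^{\beta_j}$. Poisson summation gives
$$\sum_{j\in\mathbb Z}w_je^{-\beta_jy}=\sum_{l\in\mathbb Z}e^{-ml/2}\phi(y-1-2l).$$
Let $R^{(0)}$ be the method that keeps the terms with $|\pi j|\le(L+2)m$. It has at most $\delta p$ nodes, and they come with their weights in conjugate pairs. By (13),
$$|G(\beta_j)|=O\Big(\sqrt m\,\exp\Big(\frac m{64}-\frac{(|\pi j|-Lm)^2}{4m}\Big)\Big)\qquad(|\pi j|\ge Lm).$$
So the discarded weights have total modulus $O(e^{-m/2})$.

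We estimate the terms with $l\ne0$ in the norm $\int_0^\infty|\cdot|\,e^{my/16}dy$, using $\phi(t)=O(me^{-mt^2})$. Their norms are
$$O\big(\sqrt m\,e^{-ml/2+m(1+2l)/16+m/1024}\big)\quad(l\ge1),\qquad O\big(e^{m|l|/2-m(2|l|-1)^2}\big)\quad(l\le-1).$$
Thus $\rho^{(0)}$ is within $O(e^{-m/4})$ of $\phi(\cdot-1)$ in this norm. Also, $\int_{-\infty}^0|\phi(y-1)|e^{m|y|/16}dy=O(e^{-m})$. It follows that $\|\rho^{(0)}\|_1\le1+\eta+o(1)$, and that $R^{(0)}(z)=e^zG(z)+O(e^{-m/4})$ for $|z|\le m/16$. Hence
$$\Delta(z):=e^z-R^{(0)}(z)=O(e^{-m/8})\qquad(|z|\le m/16).$$

*The correction.* Let $b=p/\log p$ and $H(z)=(z/(z-b))^p$. Let $\Pi$ be the principal part of $\Delta/H$ at $0$. Then $H\Pi\in\mathcal R_p$ has real coefficients, and its only pole is $b$. Set
$$R_p=R^{(0)}+H\Pi,\qquad\text{so that}\qquad e^z-R_p=H\cdot(\Delta/H-\Pi).$$
On the circles $|z|=m/64$ and $|z|=m/16$ we have $|1/H|\le(1+64b/m)^p=e^{o(p)}$. Cauchy's formula on these circles gives
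$$|\Pi|\le e^{-m/8+o(p)}\quad(|z|\ge m/32),\qquad|\Delta/H-\Pi|\le e^{-m/8+o(p)}\quad(|z|\le m/32).$$
On a fixed compact set $|H|\le(O(1)/b)^p$, so properties 2 and 3 hold.

On the imaginary axis $|H|\le1$. The two estimates, with $H\Pi=\Delta-H(\Delta/H-\Pi)$ for $|z|\le m/32$, show that $H\Pi$ is exponentially small on the whole axis. By Lemma 2.2, its Dirac approximant tends to zero in $L^1$. This gives property 1. ∎

## 6 The trade-off and its consequences

We can now combine the lower bounds with the two constructions.

**Theorem 6.1.** Let $\Omega\subset\mathbb C$ be a fixed compact set containing a nondegenerate segment, and let $\varepsilon\to0$.

**(a)** If $\kappa_\varepsilon\to1$, then $\Lambda(\varepsilon,\kappa_\varepsilon)\to\infty$.

**(b)** For $0<\delta\le1/10$,
$$\liminf_{\varepsilon\to0}\Lambda(\varepsilon,1+\delta)\ge\frac8{3\pi^2}\log\frac1\delta-\frac4{\pi^2}\log\log\frac1\delta-C,$$
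$$\limsup_{\varepsilon\to0}\Lambda(\varepsilon,1+\delta)\le\frac8{3\pi^2}\log\frac1\delta+C.$$

**(c)** If $\kappa<2$, then $\liminf\Lambda(\varepsilon,\kappa)>1$. If $\kappa>2$, then $\Lambda(\varepsilon,\kappa)\to1$.

The upper bounds are attained by methods whose nodes and weights are closed under conjugation.

*Proof.* Let $n=n(\varepsilon)$ be as in Lemma 2.3. Then $N_0\sim n$, and (1) implies (2). So Theorem 3.1 applies to any sequence of admissible methods with bounded norms.

Its first assertion gives the lower bound in (b), on distinguishing the cases $K\le\log(1/\delta)$ and $K>\log(1/\delta)$. Letting $\delta\to0$ gives (a). Its second assertion gives (c) for $\kappa<2$.

For the upper bound in (b), take $u$ to be a small absolute multiple of $\delta^{2/3}$, so that the overhead $Cu^{3/2}$ in Theorem 4.1 is at most $\delta/3$. Apply that theorem with index $\lceil(1+\delta/3)n\rceil$.

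Choose $c\ge0$ with $\Omega\subset\{\operatorname{Re}z\le c\}$, and replace $R(z)$ by $e^cR(z-c)$. This multiplies $\rho(y)$ by $e^{c(1-y)}$, which preserves property 1 by dominated convergence. For small $\varepsilon$, the error on $\Omega$ is below $\varepsilon$ and the degree is below $(1+\delta)N_0$. Splitting multiple poles gives the required method.

For $\kappa>2$, choose $2<\kappa'<\kappa$. Apply Theorem 5.1 with $p=\lceil\kappa'n\rceil$ and $(1+\delta)\kappa'<\kappa$. Since $\eta$ is arbitrary, $\limsup\Lambda\le1$.

For the reverse inequality, fix $t\in(0,1)$. For any admissible $R=P/Q$, the Bernstein–Walsh inequality gives a point $z\in[-t,0]$ with $|Q(z)|\ge e^{-O(n)}\|Q\|_{\infty,B(0,1)}$. By (1), $\|\rho\|_1\ge|R(z)|\ge e^{-t}-o(1)$. Now let $t\to0$. ∎

Accuracy on $\Omega$ can be replaced by order of contact.

**Theorem 6.2.** Statements (a)–(c) also hold, as $n\to\infty$, for
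$$\Lambda_n(\kappa)=\inf\{\|\rho\|_1:\ R\in\mathcal R_{\lfloor\kappa n\rfloor},\ R(z)-e^z=O(z^{2n})\}.$$

*Proof.* If $\|\rho\|_1\le K$, the maximum principle gives $|P(z)|\le K\max(|Q(z)|,|Q(-\bar z)|)$, as in Section 3.1. The Schwarz lemma on $B(0,n)$ then gives (2), so Theorem 3.1 applies. We also have $\|\rho\|_1\ge R(0)=1$. The upper bounds follow from Theorem 4.1, and from Theorem 5.1 with $p=2n$. ∎

**Corollary 6.3.** Let $\Omega$ be as in Theorem 6.1.

1. Consider any sequence of $\varepsilon$-accurate methods with $\varepsilon\to0$, $N\sim N_0(\varepsilon)$, and nodes in the open right half-plane. There is a continuous $f$ on $[0,\infty)$, vanishing at infinity, for which $f_N(1)$ is unbounded.
2. For each $\delta>0$ and all small $\varepsilon$, there are $\varepsilon$-accurate methods with $N\le(1+\delta)N_0(\varepsilon)$ and the following property. For every bounded measurable $f$ and every continuity point $t>0$, we have $f_N(t)\to f(t)$ as $\varepsilon\to0$.

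*Proof.* The first statement follows from Theorem 6.1(a) and the uniform boundedness principle. For the second, the Dirac approximants used to prove Theorem 6.1(b) form an approximate identity at $y=1$, by property 1 of Theorem 4.1. ∎

**Corollary 6.4.** For each $0<\alpha<2$ there are $R_N\in\mathcal R_N$, for large $N$, with $R_N(z)-e^z=O(z^{\lfloor\alpha N\rfloor})$ and
$$R_N(tA)x\to e^{tA}x$$
for every generator $A$ of a bounded $C_0$-semigroup on a Banach space, every vector $x$, and every $t\ge0$. No sequence with contact $O(z^{(2-o(1))N})$ has this property.

*Proof.* We have $R(tA)x=\int_0^\infty\rho(y)e^{tyA}x\,dy$. Theorem 4.1, with small $u$ and $n=\lceil\alpha N/2\rceil$, gives the first statement.

For the left shift on $C_0[0,\infty)$, the operator $R(A)$ is defined only if all poles of $R$ lie in $\operatorname{Re}z>0$. Its norm is then $\|\rho\|_1$. The second statement follows from Theorem 6.2(a) and uniform boundedness. ∎

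## 7 Conclusions

On a fixed region, the uniform bound on $\|\rho\|_1$ expected in [6] fails for every family with an asymptotically minimal number of nodes. Any fixed relative overhead $\delta$ restores it, with best bound asymptotic to $\frac8{3\pi^2}\log\frac1\delta$. The critical cost factor for a norm tending to $1$ is $2$. In terms of contact, the critical orders for degree $N$ are $2N$ for a bounded norm and $N$ for a norm tending to $1$.

These results are asymptotic, and the limits may be approached slowly. We have not tested the constructions in floating-point arithmetic. We also leave open the $\log\log$ term in Theorem 6.1(b), the behaviour at $\kappa=2$ and as $\kappa\uparrow2$, and the trade-off for regions that grow with $N$.
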